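# Optimal switching between two regimes on a finite horizon: no bound on the number of thresholds

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ly Vath and Pham solved the infinite horizon problem of switching, at constant costs, between two geometric Brownian motions with a common power profit. They found at most one threshold in each regime. We examine whether this structure survives on a finite horizon. It does if the two no-switching values coincide, if leaving the better regime has a nonnegative cost, or if the volatilities are equal. In the remaining case there is no uniform bound on the number of thresholds. Fix any power in $(0,1)$, any nondegenerate second regime in which the expected profit rate grows, and any negative cost for leaving it. For every $N$ we construct a first regime with small positive drift and volatility, an entry cost and a horizon for which the exit region at the initial date has more than $N$ connected components. The proof obtains a deterministic lot-sizing problem as a singular limit and shows that its value function has infinitely many kinks.

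**Key words:** optimal switching, finite horizon, hysteresis, switching regions, singular limit, lot sizing.

**MSC Classification (2020):** 60G40, 93E20, 35R35.

## 1 Introduction

Models of entry and exit under uncertainty typically recommend a hysteresis rule: enter when the state exceeds one threshold, and leave when it falls below another. Classical examples are solved in [2] and [6]. Once this form is known, the control problem reduces to a few smooth-fit equations. It is therefore useful to know how far the form can be relied upon.

Ly Vath and Pham [10] established it in a model where switching changes the drift and volatility of a geometric Brownian motion, and the profit is the same power function in both regimes. On an infinite horizon, each regime has at most one threshold. The shape of the strategy depends only on the signs of the costs and on which regime has the larger no-switching value. In this paper we keep all of these assumptions and make the horizon finite.

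Infinite horizon extensions include general one-dimensional diffusions [1], several regimes [12], and a controlled Ornstein-Uhlenbeck process with a common volatility [16]. The finite horizon problem is characterized by variational inequalities in [14]. With two regimes and a common diffusion it reduces to a double obstacle problem, whose free boundaries are studied for instance in [8]. The negative results closest to ours involve at least three alternatives and a common diffusion. Décamps, Mariotti and Villeneuve [5] showed that an idle firm choosing between two projects may have a disconnected investment region. Ha and Jeon [7, Theorem 4.14] recently gave a finite horizon model with three regimes and a disconnected switching set. We know of no such example in the two-regime power model.

We first prove that the switching regions remain intervals, except possibly when the volatilities differ and the firm is paid for leaving the strictly better regime. We then give two negative results in this last case. Both assume that the worse regime has a positive drift.

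⋆ The exit region is disconnected if the horizon is long and the volatility of the worse regime is then taken small enough.

⋆ If that drift and the round-trip cost are also suitably small, the exit region can have arbitrarily many components.

So two regimes, one state variable and constant coefficients already rule out a classification into finitely many forms like that of [10].

Several ideas are borrowed. The observation that one should not stop at a convex kink is the mechanism of [5]. We also use Scarf's $K$-convexity [13], the lattice argument of Topkis [15] (see [9] for hysteretic policies), and the half-relaxed limits of Barles and Perthame [3, Section 6]. What is new is the source of the kinks. They separate plans with different numbers of future returns to the same regime.

Section 2 describes the model. Section 3 normalizes it and gives a criterion for locating exit points. Section 4 contains the three theorems, and the Appendix proves the singular limit.

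## 2 Formulation of the finite horizon switching problem

Let $W$ be a Brownian motion with its augmented filtration, and let $T>0$. A control starting from regime $i$ is an adapted càdlàg process $(I_t)_{0\le t\le T}$ with values in $\{1,2\}$ and $I_{0^-}=i$. Switches at times $0$ and $T$ are allowed. The state satisfies
$$dX_t=b_{I_t}X_t\,dt+\sigma_{I_t}X_t\,dW_t,\qquad X_0=x>0 .$$
A switch from $i$ to $j$ costs $g_{ij}$, with $g_{ii}=0$. As in [10], we assume throughout that
$$0<\gamma<1,\qquad r>\max(b_1,b_2,0),\qquad g_{12}+g_{21}>0,\qquad \sigma_1,\sigma_2>0. \tag{2.1}$$
The degenerate value $\sigma_1=0$ is used as a tool in the proofs, and is allowed in Section 3.

The value functions and the switching regions at the initial date are
$$v_i(T,x)=\sup_I E\Big[\int_0^Te^{-rt}X_t^\gamma\,dt-\sum_{0\le t\le T}e^{-rt}g_{I_{t^-}I_t}\Big],$$
$$\mathcal S_i(T)=\{x>0:\ v_i(T,x)=v_j(T,x)-g_{ij}\},\qquad j\ne i .$$
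Note that $-g_{21}\le v_2-v_1\le g_{12}$.

In regime $i$, the profit rate $Y=X^\gamma$ is a geometric Brownian motion with volatility $\gamma\sigma_i$ and drift
$$a_i=\gamma b_i-\tfrac12\gamma(1-\gamma)\sigma_i^2<r .$$
We set
$$\delta_i=r-a_i,\qquad K_i=1/\delta_i,\qquad \kappa_i(T)=K_i(1-e^{-\delta_iT}).$$
Never switching is worth $\kappa_i(T)x^\gamma$. We label the regimes so that $K_1\le K_2$, and call $\mathcal S_2(T)$ the *exit region*.

**Remark 2.1** For $T=\infty$, both regions are intervals by [10, Theorem 4.1]. Hysteresis occurs exactly when
$$K_1<K_2\quad\text{and}\quad g_{21}<0. \tag{2.2}$$
In that case $\mathcal S_2=(0,\bar x]$ and $\mathcal S_1=[\underline x,\infty)$ with $\bar x<\underline x$. All our counterexamples satisfy (2.1) and (2.2).

## 3 Dynamic programming and exit points

Put $j_t=1_{\{I_t=2\}}$ and $R=-g_{21}$. Integration by parts gives
$$\sum_t e^{-rt}g_{I_{t^-}I_t}=(g_{12}+g_{21})\sum_te^{-rt}(\Delta j_t)^++R\Big(e^{-rT}j_T-j_{0^-}+r\int_0^Te^{-rt}j_t\,dt\Big). \tag{3.1}$$
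Itô's formula for $e^{-rt}\kappa_1(T-t)Y_t$ gives
$$E\int_0^Te^{-rt}Y_t\,dt=\kappa_1(T)x^\gamma+(a_2-a_1)E\int_0^Te^{-rt}j_t\,\kappa_1(T-t)Y_t\,dt. \tag{3.2}$$

In the rest of this section we assume (2.2). Write
$$\delta=\delta_2,\quad s=\gamma\sigma_2,\quad \mu=a_2-\tfrac12s^2,\quad Z_t=\mu t+sW_t,\quad \mathcal L=\mu\partial_y+\tfrac12s^2\partial_{yy}.$$
Let $q>0$ solve $\frac12s^2q^2-\mu q=r$. Then $r/q-\delta/(q+1)=s^2/2$. We change variables by
$$e^y=\frac{(q+1)(K_2-K_1)}{qR}\,x^\gamma,\qquad g=\frac{g_{12}+g_{21}}{qR},\qquad U_i(\tau,y)=\frac{v_i(\tau,x)-\kappa_1(\tau)x^\gamma-R1_{\{i=2\}}}{qR}.$$
The exit region becomes $\{y: U_2(T,y)=U_1(T,y)\}$. Since $R>0$, nothing is lost by ending in regime 1. Hence (3.1) and (3.2) yield
$$U_i(\tau,y)=\sup_IE\Big[\int_0^\tau e^{-rt}j_t\,\varphi(\tau-t,y_t)\,dt-g\sum_te^{-rt}(\Delta j_t)^+\Big], \tag{3.3}$$
where $y_t$ is the transformed state and
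$$\varphi(\tau,y)=\frac{\delta(1-e^{-\delta_1\tau})}{q+1}\,e^y-\frac rq .$$
Observe that $\varphi\le-s^2/2$ for $y\le0$, and that $\varphi(\tau,y)\to-s^2/2$ as $(\tau,y)\to(\infty,0)$.

By (3.3), $U_i$ is nondecreasing in $\tau$ and $y$, and convex in $e^y$. By (3.1), $v_2\le\kappa_2x^\gamma+R$. As $\kappa_2-\kappa_1\le K_2-K_1$, we get
$$0\le U_1\le U_2\le e^y. \tag{3.4}$$
The usual moment estimates show that the expected running reward in (3.3) is continuous in $(\tau,y,\sigma_1)$, uniformly over controls. A control can also be truncated, or extended by regime 1, at no extra cost. So $U_i$ is continuous in $(\tau,y,\sigma_1)$, including at $\sigma_1=0$.

We use the standard dynamic programming principle: each value function solves the optimal stopping problem whose obstacle is the other one minus the switching cost. See [14] and [1, Proposition 2.1 and Remark 2.1], and [11] for optimal stopping. In regime 2 it gives, for every stopping time $\eta\le\tau$,
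$$U_2(\tau,y)=\sup_{\theta\le\eta}E\Big[\int_0^\theta e^{-rt}\varphi(\tau-t,y+Z_t)\,dt+e^{-r\theta}\big(U_11_{\{\theta<\eta\}}+U_21_{\{\theta=\eta\}}\big)(\tau-\theta,y+Z_\theta)\Big]. \tag{3.5}$$
In regime 1, waiting for a time $t$ and applying Jensen's inequality gives
$$U_1(\tau,y)\ge e^{-rt}U_1(\tau-t,y+a_1t). \tag{3.6}$$
When $\sigma_1=0$, we have more precisely
$$U_1(\tau,y)=\max_{0\le t\le\tau}e^{-rt}\big(U_2(\tau-t,y+a_1t)-g\big)^+ . \tag{3.7}$$

The next lemma finds exit points at a prescribed date. Its constant
$$c_0=\frac{e^{-r}s^2}{2(1+2r+2s^2)}<1$$
does not depend on regime 1.

**Lemma 3.1** *Assume (2.2) and $a_1\ge0$. Let $0<\rho\le1$, $T\ge\rho^2$ and $y_0+(1+r)\rho\le0$. If*
$$U_2\big(T,y_0+(1+r)\rho\big)\le c_0\rho^2,$$
*then some $y_1\in[y_0-\rho,y_0+\rho]$ satisfies*
$$U_2(T,y_1)=U_1(T,y_1)\ge c_0(y_1-y_0)^2 .$$

**Proof.** Let $y_1$ maximize $U_1(T,y)-c_0(y-y_0)^2$ over $|y-y_0|\le\rho$, and call the maximum $m$. Since $m\ge0$, the stated inequality holds. On $\mathcal D=\{0\le t\le\rho^2,\ |y-y_0-a_1t|\le\rho\}$, define
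$$\psi(t,y)=m+c_0(y-y_0-a_1t)^2+c_0t .$$
By (3.6), $e^{-rt}U_1(T-t,y)\le\psi$ on $\mathcal D$. Where $t=\rho^2$ or $|y-y_0-a_1t|=\rho$, monotonicity gives $\psi\ge c_0\rho^2\ge U_2(T-t,y)$. Finally, $y\le0$ on $\mathcal D$, so
$$(\partial_t+\mathcal L)\psi\le c_0\big(1+2|\mu-a_1|+s^2\big)\le\tfrac12e^{-r}s^2\le-e^{-rt}\varphi(T-t,y).$$
Apply (3.5) at $(T,y_1)$, with $\eta$ the exit time from $\mathcal D$. Itô's formula gives $U_2(T,y_1)\le\psi(0,y_1)=U_1(T,y_1)$. □

## 4 Structure of the switching regions

### 4.1 Cases where the threshold form persists

**Theorem 4.1** *Assume (2.1) and $K_1\le K_2$. Suppose that $K_1=K_2$, or $g_{21}\ge0$, or $\sigma_1=\sigma_2$. Then $(v_2-v_1)(T,\cdot)$ is nondecreasing for every $T$. In particular, $\mathcal S_1(T)$ and $\mathcal S_2(T)$ are intervals, possibly empty.*

**Proof.** Starting from regime $i$, the total discounted switching gain is at most $(-g_{ij})^+$ on every path; see the proof of [10, Lemma 3.1]. Also $EY_t\le x^\gamma e^{a_2t}$ for every control.

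⋆ If $K_1=K_2$, it follows that $v_i=\kappa_2(T)x^\gamma+(-g_{ij})^+$. So $v_2-v_1$ is constant.

⋆ If $g_{21}\ge0$, it follows that $v_2=\kappa_2(T)x^\gamma$. Since $v_1$ is convex in $x^\gamma$, the difference is a bounded concave function of $x^\gamma\in(0,\infty)$. It is therefore nondecreasing.

⋆ If $\sigma_1=\sigma_2$, then $Y_t$ is the product of a positive factor independent of the control and of
$$\exp\Big(\gamma\log x+(a_2-a_1)\int_0^tj_u\,du\Big).$$
Let $x<x'$. Take a control $j$ starting from $x$ in regime 2, and a control $j'$ starting from $x'$ in regime 1. Replace them by $j\wedge j'$ at $x$ and $j\vee j'$ at $x'$.

The sum of the two exponents is unchanged and their maximum does not decrease. By convexity, the total profit does not decrease. Moreover
$$(\Delta(j\vee j'))^++(\Delta(j\wedge j'))^+\le(\Delta j)^++(\Delta j')^+,$$
so by (3.1) the total cost does not increase. Hence $v_2(T,x)+v_1(T,x')\le v_1(T,x)+v_2(T,x')$. □

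### 4.2 A disconnected exit region

**Theorem 4.2** *Fix all the data except $\sigma_1$ and $T$, subject to (2.1), $g_{21}<0$ and $0<\gamma b_1<a_2$. For every sufficiently large $T$, there exists $\bar\sigma>0$ such that $\mathcal S_2(T)$ is disconnected whenever $0<\sigma_1<\bar\sigma$.*

**Proof.** Take first $\sigma_1=0$, so that $a_1=\gamma b_1>0$. The set $\{(\tau,y):U_2\ge g\}$ is closed and nonempty, and it lies in $\{\tau\ge0,\ y\ge\log g\}$. So $y+a_1\tau$ attains its minimum $\xi$ on this set, at some point $(\tau_*,y_*)$.

For $T>\tau_*$, put $y_T=\xi-a_1T$. By continuity, $U_2\le g$ on the line $y+a_1\tau=\xi$. Thus (3.7) gives $U_1(T,y_T)=0$.

Convexity in $e^y$ and (3.4) give $U_2(\tau_*,y_*+z)\ge ge^z\ge g(1+z)$ for $z\ge0$. By (3.7),
$$U_1(\tau,y)\ge ge^{-r\tau}(y+a_1\tau-\xi)^+,\qquad\tau\ge\tau_* .$$
Staying in regime 2 for a time $t\le T-\tau_*$ therefore yields
$$U_2(T,y_T)\ge-\frac{rt}q+ge^{-rT}E(Z_t-a_1t)^+ .$$
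The expectation is equivalent to $s\sqrt{t/2\pi}$ as $t\to0$. Hence $U_2(T,y_T)>U_1(T,y_T)$. This inequality, and the condition $a_1>0$, persist for small $\sigma_1>0$.

Now let $T\ge1$ be so large that $e^{y_T+3+r}\le c_0$. By (3.4), Lemma 3.1 applies with $\rho=1$ and $y_0=y_T\pm2$. It provides an exit point on each side of $y_T$. □

### 4.3 Arbitrarily many components

We come to the main result.

**Theorem 4.3** *Fix $\gamma\in(0,1)$, $r>0$, $b_2<r$ and $\sigma_2>0$ such that $a_2>0$. Fix $g_{21}<0$ and an integer $N\ge1$. For $\varepsilon>0$, set*
$$b_1=\varepsilon/\gamma,\qquad g_{12}=-g_{21}(1+q\varepsilon^2),$$
*with $q$ as in Section 3. For every sufficiently small $\varepsilon$, there exist a horizon $T=\delta^{-1}\log(1/\varepsilon)+O(1)$ and a number $\bar\sigma>0$ such that $\mathcal S_2(T)$ has at least $N+1$ connected components whenever $0<\sigma_1<\bar\sigma$.*

With the same data and an infinite horizon, the exit region is a single interval.

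**Economic interpretation.** Regime 2 is a risky activity with higher expected growth. Regime 1 offers slow and almost certain growth. The firm waits in regime 1, tries regime 2, and usually returns soon afterwards at a lower level. Facing a deadline, it must plan a whole number of attempts. Where it is indifferent between two such numbers, the value of regime 1 is nearly kinked, and a little more randomness is worth its cost. The firm then stays in regime 2, although it would leave at a slightly lower state and at a slightly higher one.

We first study the deterministic problem that describes these attempts. For $\theta,w\in\mathbb R$, put
$$A(\theta)=\theta-e^{\delta\theta},\qquad \ell_\theta(w)=e^{-r\theta}\big(w+A(\theta)\big),\qquad Q(\theta,w)=\tfrac12e^{-r\theta}\big(w+A(\theta)\big)^2 .$$
For a finite set $\Theta\subset\mathbb R$, let $M_\Theta$ be the maximum of $0$ and the lines $\ell_\theta$, $\theta\in\Theta$. For $c>0$ and $t\in[-\infty,\infty)$, define
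$$P_c(t,w)=\sup_{\Theta\subset[t,\infty)}\Big\{\int_{-\infty}^wM_\Theta(u)\,du-c\sum_{\theta\in\Theta}e^{-r\theta}\Big\},\qquad P=P_1(-\infty,\cdot). \tag{4.1}$$
This is a lot-sizing problem. Each layer $u\le w$ may be assigned to one of the dates in $\Theta$, and each date carries a fixed cost.

For $w\le\bar w$, dates outside the compact set $\{A\ge-\bar w\}$ add cost and no gain. The integral is bounded, so only boundedly many dates in that set can be worth their cost. Thus the supremum is attained, and
$$P_1(t,\cdot)=P\ \text{ on }(-\infty,\bar w]\quad\text{for all sufficiently negative }t. \tag{4.2}$$
The function $P_c(t,w)$ is nonnegative, nonincreasing in $t$, and convex and nondecreasing in $w$. It is also convex, hence continuous, in $c$. If $\Theta$ is optimal at $w$, then $M_\Theta(w)$ is a subgradient at $w$.

Let $\Theta=\{\theta_1<\dots<\theta_n\}$ be optimal at $w$. No line is redundant, and the slopes decrease with $\theta$. So there are points $w=w_0>w_1>\dots>w_n$ with
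$$M_\Theta=\ell_{\theta_k}\ \text{ on }[w_k,w_{k-1}],\qquad M_\Theta=0\ \text{ on }(-\infty,w_n]. \tag{4.3}$$

**Lemma 4.1** *The convex function $P$ has infinitely many points of nondifferentiability.*

**Proof.** *Step 1: optimality conditions.* Let $\Theta$ be optimal for $P(w)$. Put $\chi=A'/r-A$, so that
$$\partial_\theta\ell_\theta(u)=-re^{-r\theta}\big(u-\chi(\theta)\big).$$
Write $\chi_k=\chi(\theta_k)$ and $L_k=w_{k-1}-w_k$. The date $\theta_k$ maximizes $\int_{w_k}^{w_{k-1}}\ell_\theta-e^{-r\theta}$ over $\mathbb R$, since otherwise it could be replaced profitably. Therefore
$$\tfrac12(w_{k-1}-\chi_k)^2-\tfrac12(\chi_k-w_k)^2=\tfrac12L_k^2-L_k(\chi_k-w_k)=1. \tag{4.4}$$
We claim that
$$w_k\le\chi_k<w_{k-1}. \tag{4.5}$$
The second inequality follows from (4.4). For the first, note that $\theta\mapsto\ell_\theta(u)$ is strictly log-concave on the interval where it is positive.

If $k<n$, then $\ell_{\theta_k}(w_k)=\ell_{\theta_{k+1}}(w_k)>0$. So $\theta\mapsto\ell_\theta(w_k)$ has a positive derivative at $\theta_k$, that is, $w_k<\chi_k$.

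If $k=n$, deleting $\theta_n$ reduces the integral by at most $e^{-r\theta_n}L_n^2/2$. So $L_n^2/2\ge1$, and (4.4) gives $w_n\le\chi_n$.

*Step 2: the numbers $w$ and $M_\Theta(w)$ determine $\Theta$.* Suppose that $w_{k-1}$ and $M_\Theta(w_{k-1})$ are known. If the latter is zero, then $n=k-1$. Otherwise, by (4.5), $\theta_k$ solves $\ell_\theta(w_{k-1})=M_\Theta(w_{k-1})$ on the branch where the left side decreases in $\theta$. This solution is unique. Then (4.4) and (4.5) give
$$w_k=\chi_k-\sqrt{(w_{k-1}-\chi_k)^2-2},\qquad M_\Theta(w_k)=\ell_{\theta_k}(w_k),$$
and we iterate. In particular, the optimal set is unique wherever $P$ is differentiable.

*Step 3: the number of dates tends to infinity with $w$.* Since $w_k+A(\theta_k)\ge0$ and $A'<1$, we have $\chi_k-w_k<1/r$. By (4.4), $L_k\le\bar L:=2/r+\sqrt2$.

Moreover $w_n\le1+\sqrt2$. Otherwise, adding the date $0$, whose line is $u-1$, would gain at least $(w_n-1)^2/2-1>0$. Hence $w\le1+\sqrt2+n\bar L$.

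*Step 4.* Suppose that $P$ is differentiable on a half-line $(\bar w,\infty)$. Let $n(w)$ be the size of the unique optimal set there. If $w'\to w$, then along a subsequence the optimal sets at $w'$ have a fixed size and converge as ordered tuples. The limit tuple achieves $P(w)$ with its costs counted with multiplicity. It has no repeated date, since deleting one would give more than $P(w)$. So it is the optimal set at $w$.

Thus $n$ is locally constant, hence constant on the half-line. This contradicts Step 3. □

We now link (4.1) to the switching problem. Take the data of Theorem 4.3 with $\sigma_1=0$, so that $a_1=\varepsilon$ and $g=\varepsilon^2$. Define
$$\nu=\frac{2a_2}{s^2},\qquad B=\frac{\delta_1}{(\delta_1-\delta)(q+1)},\qquad \tau_\varepsilon=\frac1\delta\log\frac{B(1+\nu)}\varepsilon .$$
The number $B$ has a positive finite limit as $\varepsilon\to0$. For $t\le\tau_\varepsilon$, set
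$$p_i^\varepsilon(t,w)=\varepsilon^{-2}e^{-rt}\,U_i\big(\tau_\varepsilon-t,\ \varepsilon(w+t)\big). \tag{4.6}$$
Let $\overline p_i(t,w)$ and $\underline p_i(t,w)$ be the upper and lower limits of $p_i^\varepsilon(t',w')$ as $(\varepsilon,t',w')\to(0,t,w)$.

**Proposition 4.1** *We have $\overline p_1=\underline p_1=P_1$ on $\mathbb R^2$. For each $t$, the function $\underline p_2(t,\cdot)-Q(t,\cdot)$ is finite and concave.*

The proof is given in the Appendix.

**Proof of Theorem 4.3.** By Lemma 4.1, choose points
$$z_0<\hat w_1<z_1<\dots<\hat w_N<z_N$$
such that $P$ is not differentiable at any $\hat w_k$. Let $d_0$ be the smallest distance between consecutive points of this list. Choose $\lambda>0$ with $c_0\lambda^2>r^{-2}$, and put $\bar w=z_N+\lambda$. Then fix $t$ so negative that (4.2) holds and
$$z_N+t+(1+r)\lambda\le0,\qquad e^{rt}P(\bar w)<c_0d_0^2 .$$
Set $T=\tau_\varepsilon-t$, $\rho=\lambda\varepsilon$ and $y(w)=\varepsilon(w+t)$.

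Near $\hat w_k$ we have $\underline p_2(t,\cdot)\ge\underline p_1(t,\cdot)=P$. Equality cannot hold at $\hat w_k$. If it did, the concavity in Proposition 4.1 would give a parabola touching the convex function $P$ from above at $\hat w_k$, and $P$ would be differentiable there.

Consequently, for $\sigma_1=0$ and all small $\varepsilon$,
$$U_2(T,y(\hat w_k))>U_1(T,y(\hat w_k)),\qquad k=1,\dots,N, \tag{4.7}$$
$$U_1(T,y(\bar w))<c_0d_0^2\varepsilon^2,\qquad U_2(T,0)<c_0\rho^2. \tag{4.8}$$
The last inequality holds because $U_2(T,0)\le\varepsilon^2/r^2$, by Lemma A.1 below. We may also assume that $\rho\le1\le T$.

Fix such an $\varepsilon$. These finitely many strict inequalities, and the condition $0<a_1<a_2$, persist for all small $\sigma_1>0$. Lemma 3.1 then applies at each center $y(z_k)$. It gives an exit point $y_k\le y(\bar w)$ with
$$c_0\big(y_k-y(z_k)\big)^2\le U_1(T,y_k)<c_0d_0^2\varepsilon^2 .$$
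Hence $y_0<y(\hat w_1)<y_1<\dots<y(\hat w_N)<y_N$. By (4.7), the points $y_0,\dots,y_N$ lie in distinct components of the exit region. □

**Remark 4.1** The construction needs $\sigma_1/\sigma_2$ to be small, and we give no rate in terms of $N$. We do not know whether the regions are always intervals when this ratio is close to 1. Nor do we know whether $\mathcal S_1(T)$ can be disconnected.

## Appendix: proof of the singular limit

Throughout, $\sigma_1=0$, $a_1=\varepsilon$ and $g=\varepsilon^2$. Since $a_2>0$, we have $\delta<r$, and we can fix $\beta$ with $\delta<\beta<\min(r,2\delta)$. We take $\varepsilon\le\min(a_2/2,\,r-\beta)$, so that $\varepsilon\le r/2$ and $\delta_1\ge\beta$. Constants denoted by $C$ or $C_k$ do not depend on $\varepsilon$.

We compare $U_2$ with the value of regime 2 when no return is allowed:
$$V(\tau,y)=\sup_{\theta\le\tau}E\int_0^\theta e^{-rt}\varphi(\tau-t,y+Z_t)\,dt .$$
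This function is continuous, nondecreasing in both arguments and convex in $e^y$. The stopping time $\theta(y)=\inf\{t\ge0:V(\tau-t,y+Z_t)=0\}\le\tau$ is optimal [11]. We also put
$$h(y)=\frac{e^y}{q+1}+\frac{e^{-qy}}{q(q+1)}-\frac1q .$$
Then $h$ is convex, $h(0)=h'(0)=0$, $h''(0)=1$ and $(r-\mathcal L)h=\varphi(\infty,\cdot)$.

**Lemma A.1** *We have $0\le V(\tau,y)\le h(y^+)$ and $V\le U_2\le V+\varepsilon^2/r^2$.*

**Proof.** The function $h(y^+)$ is nonnegative, $C^1$ and piecewise $C^2$, and $(r-\mathcal L)[h(y^+)]\ge\varphi$ for $y\neq0$. Itô's formula gives the first claim. The inequality $V\le U_2$ is clear.

Fix $\tau$ and let $\pi(y)=(1-Ee^{-r\theta(y)})/q$. Using the stopping time $\theta(y)$ from $y+z$ gives
$$V(\tau,y+z)\ge e^z\big(V(\tau,y)+\pi(y)\big)-\pi(y),$$
with equality at $z=0$. So $V_y=V+\pi$ wherever $V_y$ exists.

For $z>0$, let $\theta'$ be the first time after $\theta(y)$ at which $Z=Z_{\theta(y)}-z$. Monotonicity of $V$ in $\tau$ implies $\theta(y+z)\le\theta'$. Since $Ee^{-r\theta'}=e^{-qz}Ee^{-r\theta(y)}$, we obtain $\pi(y+z)\le\pi(y)+z$. Therefore
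$$V(\tau,y)\ge\int_0^{\pi(y)}\pi(y-z)\,dz\ge\tfrac12\pi(y)^2 .$$
It follows that, for almost every $y$,
$$\varepsilon V_y-rV\le\varepsilon\pi-\tfrac12(r-\varepsilon)\pi^2\le\varepsilon^2/r. \tag{A.1}$$

For an arbitrary control, consider the process
$$e^{-rt}\big(V(\tau-t,y_t)+\varepsilon^2/r^2\big)+\int_0^te^{-ru}j_u\,\varphi(\tau-u,y_u)\,du .$$
In regime 2 it is a supermartingale, by optimal stopping theory. In regime 1 it is nonincreasing, by (A.1) and monotonicity in $\tau$. It is continuous and dominated by the integrable variable $C(1+\sup_{t\le\tau}e^{y_t})$, and there are finitely many switches almost surely. So it is a supermartingale, and (3.3) gives the upper bound. □

Next, put $k(y)=e^y-e^{-\nu y}$, $B'=\delta B/\delta_1$ and
$$H(\tau,y)=h(y)-Be^{-\delta\tau}k(y)+B'e^{-\delta_1\tau}(e^y-1).$$

**Lemma A.2** *For $\tau,y\ge0$, we have $|V-H|(\tau,y)\le C(e^{-2\delta\tau}+ye^{-\beta\tau})$.*

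**Proof.** Let $\mathcal A=\partial_\tau+r-\mathcal L$. Since $\mathcal Lk=a_2k$, a direct computation gives
$$\mathcal AH=\varphi-\varepsilon B'e^{-\delta_1\tau},\qquad H(\tau,0)=0 .$$
The coefficient of $e^y$ in $H$ vanishes at $\tau=0$, and its derivative is $\delta B(e^{-\delta\tau}-e^{-\delta_1\tau})\ge0$. The other terms are bounded for $y\ge0$. Hence $|H(0,y)|\le C$ and $H\ge-C$ there.

There is $c_1>0$ such that $h\ge c_1\min(k,k^2)$ on $[0,\infty)$. When $Be^{-\delta\tau}\le c_1$, this gives $H\ge-B^2e^{-2\delta\tau}/(4c_1)$. We can therefore choose $C_1$ such that
$$|H(0,y)|\le C_1,\qquad H(\tau,y)\ge-C_1e^{-2\delta\tau},\qquad\tau,y\ge0 .$$
Define
$$\Psi^\pm=H\pm\big(C_1e^{-2\delta\tau}+C_2e^{-\beta\tau}(1-e^{-qy})\big).$$
We have $\mathcal A[e^{-\beta\tau}(1-e^{-qy})]\ge(r-\beta)e^{-\beta\tau}$. So $\mathcal A\Psi^+\ge\varphi\ge\mathcal A\Psi^-$ if $C_2$ is large.

Let $\theta_0$ be the minimum of $\tau$ and the first zero of $y+Z$. By Lemma A.1, $\theta(y)\le\theta_0$. Since $\Psi^+\ge0$, Itô's formula up to $\theta(y)$ gives $V\le\Psi^+$. Since $\Psi^-\le0$ when $y=0$ or $\tau=0$, Itô's formula up to $\theta_0$ gives $V\ge\Psi^-$. □

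Define $p_0^\varepsilon$ and $\overline p_0$ as in (4.6), with $V$ in place of $U_i$. Since $\varepsilon\tau_\varepsilon\to0$, Lemma A.1 gives, for $w$ in a bounded set and $\varepsilon$ small,
$$0\le p_i^\varepsilon(t,w)\le Ce^{-rt}\big(1+((w+t)^+)^2\big),\qquad t\le\tau_\varepsilon,\quad i=0,1,2. \tag{A.2}$$
Here $C$ does not depend on the bounded set. By the choice of $\tau_\varepsilon$, and since $\delta_1\ge\beta>\delta$,
$$\varepsilon^{-2}H(\tau_\varepsilon-t,\varepsilon z)\longrightarrow\tfrac12(z-e^{\delta t})^2-\tfrac12e^{2\delta t}$$
locally uniformly. The rescaled error in Lemma A.2 is at most $Ce^{2\delta t}+o(1)$. Taking $z=w+t$, we conclude that for each $t$,
$$\overline p_0-Q,\quad\underline p_2-Q\quad\text{and}\quad\overline p_2-Q\quad\text{are bounded on }\{w>-t\}. \tag{A.3}$$

**Lemma A.3** *Fix $t\in\mathbb R$.*

*1) The function $\underline p_2(t,\cdot)-Q(t,\cdot)$ is concave and nondecreasing.*

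*2) Let $\Lambda$ be affine and nondecreasing. If $\overline p_1(t,\cdot)\le Q(t,\cdot)+\Lambda$, then $\overline p_2(t,\cdot)\le Q(t,\cdot)+\Lambda$.*

*3) We have $\overline p_0(t,w)\le\frac12e^{-rt}\big((w+A(t))^+\big)^2$.*

**Proof.** Let $w_-<w<w_+$, and let $(t_\varepsilon,w_\varepsilon)\to(t,w)$ along a sequence $\varepsilon\to0$. In regime 2 the rescaled state is $\xi_u=w_\varepsilon+Z_u/\varepsilon-u$. Let $\eta$ be the minimum of $\varepsilon$ and its exit time from $(w_-,w_+)$. For stopping times $\theta\le\eta$, Itô's formula gives
$$EQ(t,\xi_\theta)-Q(t,w_\varepsilon)=\big(\tfrac12s^2e^{-rt}+O(\varepsilon)\big)\,\varepsilon^{-2}E\theta .$$
The left side is bounded, so $E\eta=O(\varepsilon^2)$. Thus the event $\{\eta=\varepsilon\}$ has probability $O(\varepsilon)$, and $E\xi_\theta\to w$ uniformly in $\theta$. Before time $\eta$ we have $\varphi=-s^2/2+o(1)$. So (3.5) becomes
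$$p_2^\varepsilon(t_\varepsilon,w_\varepsilon)-Q(t,w)=\sup_{\theta\le\eta}E\Big[\big(p_1^\varepsilon1_{\{\theta<\eta\}}+p_2^\varepsilon1_{\{\theta=\eta\}}\big)(t_\varepsilon+\theta,\xi_\theta)-Q(t,\xi_\theta)\Big]+o(1). \tag{A.4}$$

1) Take $\theta=\eta$, along a sequence realizing $\underline p_2(t,w)$. The probabilities of $\xi_\eta=w_\pm$ converge to the weights of the law on $\{w_-,w_+\}$ with mean $w$. This gives concavity. By (A.3) the concave function is bounded below at $+\infty$, so it is nondecreasing.

2) By (A.2), we can choose $w_-<w$ with $(\overline p_2-Q)(t,w_-)\le\Lambda(w_-)$. For $\alpha>0$, put $\Lambda_\alpha(u)=\Lambda(u)+\alpha(u-w_-)$. By (A.3), we can choose $w_+>w$ with $(\overline p_2-Q)(t,w_+)\le\Lambda_\alpha(w_+)$.

The integrand in (A.4) is bounded. By compactness of $[w_-,w_+]$, it is at most $\Lambda_\alpha(\xi_\theta)+o(1)$, uniformly, outside $\{\eta=\varepsilon\}$. Hence $(\overline p_2-Q)(t,w)\le\Lambda_\alpha(w)$. Let $\alpha\to0$.

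3) Relation (3.5) also holds with $(0,V)$ in place of $(U_1,U_2)$. So the proof of 2) applies to the pair $(0,\overline p_0)$. Take for $\Lambda$ the tangent to $-Q(t,\cdot)$ at $\min(w,-A(t))$. □

A short stay in regime 2 can randomize the state, whereas (4.1) is deterministic. The next lemma, a form of $K$-concavity, ensures that this extra freedom has no value for a firm that must first pay to enter.

**Lemma A.4** *Let $c>0$ and $t,w\in\mathbb R$. There is a nondecreasing affine function $\Lambda$ such that*
$$P_c(t,\cdot)\le Q(t,\cdot)+\Lambda,\qquad Q(t,w)+\Lambda(w)=P_c(t,w)+ce^{-rt}.$$

**Proof.** Write $\Gamma=P_c(t,\cdot)-Q(t,\cdot)$ and $c'=ce^{-rt}$. Let $a<u$ and $\theta\ge t$. Adding $\theta$ to an optimal set at $a$ gives
$$P_c(t,u)\ge P_c(t,a)+\int_a^u\ell_\theta-ce^{-r\theta}. \tag{A.5}$$
With $\theta=t$, this shows that
$$S_a(u):=\frac{\Gamma(u)-\Gamma(a)+c'}{u-a}\ge0 .$$
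Let $u$ be a point of differentiability, and let $\theta$ be the first date of an optimal set at $u$. Then $\partial_uP_c(t,u)=\ell_\theta(u)$, and (A.5) gives
$$P_c(t,u)-P_c(t,a)+c'\ge(u-a)\,\partial_uP_c(t,u)-\tfrac12e^{-rt}(u-a)^2 .$$
This also holds if the optimal set is empty, since both values and the derivative then vanish. The inequality says that $S_a(u)\ge\Gamma'(u)$. Hence the locally Lipschitz function $S_a$ is nonincreasing on $(a,\infty)$.

Put $m=\inf_{a<w}S_a(w)\ge0$ and $\Lambda(u)=\Gamma(w)+c'+m(u-w)$. For $u\le w$, the definition of $m$ gives $\Gamma(u)\le\Lambda(u)$. For $u>w>a$, the inequality $S_a(u)\le S_a(w)$ gives $\Gamma(u)-\Gamma(w)\le S_a(w)(u-w)$. Taking the infimum over $a$ finishes the proof. □

**Proof of Proposition 4.1.** Finiteness follows from (A.2), and concavity is Lemma A.3 1). In rescaled variables, (3.7) reads
$$p_1^\varepsilon(t,w)=\max_{t\le\theta\le\tau_\varepsilon}\big(p_2^\varepsilon(\theta,w)-e^{-r\theta}\big)^+ .$$
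By (A.2), large values of $\theta$ contribute uniformly little. Therefore
$$\sup_{\theta\ge t}\big(\underline p_2(\theta,w)-e^{-r\theta}\big)^+\le\underline p_1(t,w)\le\overline p_1(t,w)\le\sup_{\theta\ge t}\big(\overline p_2(\theta,w)-e^{-r\theta}\big)^+. \tag{A.6}$$

*Step 1: lower bound.* Let $\theta\ge t$ and $w'\le w$. By (A.6), Lemma A.3 1) and $\underline p_2\ge\underline p_1$,
$$\underline p_1(t,w)\ge\underline p_1(\theta,w')+\int_{w'}^w\ell_\theta-e^{-r\theta}.$$
Iterate along the decomposition (4.3) of an optimal set for $P_1(t,w)$, and use $\underline p_1\ge0$ at the end. This gives $\underline p_1\ge P_1$.

*Step 2: upper bound.* We lower the fixed cost to create a strict inequality, in the spirit of the strict supersolutions used in [4] and [10]. Fix $c\in(0,1)$ and $t_0\in\mathbb R$, and set
$$D=\sup_{t\ge t_0,\ w\in\mathbb R}\big(\overline p_1-P_c\big)^+(t,w).$$
Lemmas A.1 and A.3 3), with the choice $\Theta=\{\theta\}$ in (4.1), give
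$$\overline p_2(\theta,w)-e^{-r\theta}\le P_c(\theta,w)+r^{-2}e^{-r\theta}. \tag{A.7}$$
By (A.6) and the monotonicity of $P_c$ in time, $D$ is finite. For $\theta\ge t_0$, take $\Lambda$ from Lemma A.4 at $(\theta,w)$, and apply Lemma A.3 2) to $\Lambda+D$. We obtain
$$\overline p_2(\theta,w)-e^{-r\theta}\le P_c(\theta,w)+D-(1-c)e^{-r\theta}. \tag{A.8}$$
A convex combination of (A.7) and (A.8) eliminates $e^{-r\theta}$ on the right:
$$\overline p_2(\theta,w)-e^{-r\theta}\le P_c(\theta,w)+\frac D{1+(1-c)r^2}.$$
Inserting this into (A.6) gives $D\le D/(1+(1-c)r^2)$, so $D=0$. Letting $t_0\to-\infty$ and $c\uparrow1$, we conclude that $\overline p_1\le P_1$. □
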